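# A short proof of full-surplus extraction from experts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Olszewski and Pęski (2011) showed that a decision maker with bounded utility can obtain almost her first-best payoff from an informed expert while risking almost nothing with an uninformed one. This holds without discounting, and it holds for discount factors near 1 if the expert can be rehired. It fails for discount factors near 1 if he cannot be rehired, provided that his outside option is positive and the decision problem is uniformly nondegenerate.

This note gives an elementary proof of the theorem. The main simplification is in the discounted existence result, where one stop-loss rule and a second-moment estimate replace periodic reviews and Azuma's inequality.

## 1. Introduction

An ignorant forecaster can pass many tests designed for a forecaster who knows the true probabilities (Foster and Vohra (1998); see Olszewski (2015) for a survey). Olszewski and Pęski (2011), henceforth OP, observed that someone who buys forecasts in order to act on them need not identify the expert's type. It is enough to find contracts that capture the value of good advice and limit the damage from bad advice.

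Their main theorem says when such contracts exist for patient parties. It consists of Propositions 1, 2, 4 and 5 of their working paper, which appear below as Propositions 1–4, with the same assumptions. Their separate result for a fixed discount factor is not treated here.

The proof follows one quantity, the total surplus. An expert who is paid a small share of the surplus will maximize it. It therefore suffices to find a dismissal rule that protects the decision maker and destroys little surplus.

With discounting, OP divide time into blocks and review the expert after each block. They bound each failure probability by Azuma's inequality, sum over reviews, convert block totals into discounted payoffs, and fit the block length to the discount factor from both sides. None of these steps is needed. I dismiss the expert when the discounted surplus accumulated so far falls to $-\varepsilon/2$. This caps the decision maker's loss by construction, and expanding a square shows that an informed expert can make dismissal unlikely.

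Without discounting, I keep OP's contracts. One application of Fatou's lemma shows that they can imitate any plan, so the first-best payoff need not be computed. The impossibility proof follows OP's idea and is about as long as theirs. It is arranged to cover untruthful forecasts explicitly.

The ingredients have precedents. The linear payment, its use to align incentives, and the grace periods are OP's. Review strategies go back to Radner (1985), and dismissal based on a cumulative account is the idea behind the bankruptcy contracts of Radner (1986). The second-moment estimate is a one-sided form of Kolmogorov's inequality, proved here by the squared-distance argument of Blackwell (1956). Chassang (2013) uses related methods to approximate linear contracts under limited liability. The contribution of this note is to show that these tools give OP's theorem directly.

## 2. Model

In each period $t=1,2,\ldots$, the decision maker chooses an action from a compact metric space and then observes a state $s_t$ in a measurable space. Write $s^t=(s_1,\ldots,s_{t-1})$. An informed expert of type $p$ knows the conditional distributions $p_t=p_t(s^t)$ of the states, which are arbitrary.

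The decision maker's utility $u_t(a,s_t)$ is continuous in $a$ and may also depend on $s^t$. At each history she has a default action, whose utility is normalized to 0 in every state.

### Contracts

A contract $c=(w,e)$ specifies, as a function of the past, whether the expert is employed in period $t$ ($e_t=1$) or not ($e_t=0$).

If he is employed, he reports a distribution $f_t=f_t(s^t)$. The decision maker takes an action $a_t^{f_t}$ that maximizes her expected utility under $f_t$. She pays him $w_t$, which may depend on everything observed through period $t$. If he is not employed, she takes the default action, and he receives $\overline w\ge0$ elsewhere.

A contract is *irreversible* if $e_t=0$ implies $e_{t+1}=0$. Every menu includes the default contract, which never employs the expert.

### Payoffs

Both parties evaluate a stream $(z_t)$ by

$$
\langle z_t\rangle=(1-\delta)\sum_{t\ge1}\delta^{t-1}z_t\quad\text{if }\delta<1,
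\qquad
\langle z_t\rangle=\liminf_{T\to\infty}\frac1T\sum_{t\le T}z_t\quad\text{if }\delta=1.
$$

Abbreviate $u_t=u_t(a_t^{f_t},s_t)$, and let $x_t=u_t-\overline w$. The decision maker's payoff, the expert's *rent* (his payoff minus $\overline w$), and the *surplus* are

$$
U=\langle e_t(u_t-w_t)\rangle,\qquad R=\langle e_t(w_t-\overline w)\rangle,\qquad V=\langle e_tx_t\rangle .
$$

Thus $U+R\le V$, with equality if $\delta<1$.

As is implicit in OP, all rules are measurable and payoffs are well defined: discounted series are absolutely integrable, and expected and first-best payoffs are finite. I write $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.

## 3. Problem

The first-best payoff $U^*(p)$ is the supremum of $E^pU$ over all contracts and forecasts with $E^pR\ge0$.

A contract is *$\varepsilon$-safe* if $U\ge-\varepsilon$ for all states and forecasts. A choice of a contract from a menu, together with forecasts, is *$\lambda$ incentive compatible* for type $p$ if it maximizes $E^pR$ up to $\lambda$.

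A menu is *$\varepsilon$ first best* if all its contracts are $\varepsilon$-safe and, for some $\lambda>0$, every $\lambda$ incentive compatible choice of every type $p$ satisfies

$$E^pU\ge U^*(p)-\varepsilon .$$

Allowing only irreversible contracts throughout defines $U^{*,ir}(p)$ and *irreversibly $\varepsilon$ first best* menus.

A *plan* $(e,f)$ specifies employment and forecasts as functions of past states. Any contract and forecasts induce a plan, and the plan determines $V$. We have

$$U^*(p)=\sup_{\text{plans}}E^pV. \tag{3.1}$$

Indeed, $E^pR\ge0$ implies $E^pU\le E^pV$, while the flat payment $\overline w$ gives $R=0$ and $U=V$ under any plan. The same formula holds for $U^{*,ir}(p)$ with irreversible plans.

## 4. No discounting

**Assumption 1.** There is an $M>0$ such that $|u_t(a,s_t)|\le M$ for all histories, actions and states.

Given $\varepsilon>0$, fix any $\theta\in(0,1)$ with $\theta<\varepsilon/(4M)$. Call a contract *linear* if it pays

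$$w_t=\overline w+\theta x_t$$

in each period of employment. A *schedule* $\phi$ is any rule that selects $\phi_t\in\{0,1\}$ as a function of the past.

The linear contract $c_{n,\phi}$ sets $e_t=\phi_t$ until the expert is dismissed. He is dismissed permanently at the end of the first period $t\ge n$ in which

$$\sum_{k\le t}e_kx_k\le0 .$$

Write $c_n^{ir}$ for the irreversible contract with $\phi\equiv1$. These are OP's contracts with a grace period of length $n$, with performance counted over the periods of employment.

**Proposition 1.** *If $\delta=1$ and Assumption 1 holds, the menu $\{c_n^{ir}:n\ge1\}$ is irreversibly $\varepsilon$ first best.*

**Proposition 2.** *If $\delta=1$ and Assumption 1 holds, the menu of all contracts $c_{n,\phi}$ is $\varepsilon$ first best.*

The reason is the same in both cases. Where a plan produces positive surplus, a long enough grace period leaves it untouched. Where it does not, dismissal can only help. The proofs are in the appendix.

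## 5. Discounting

Now let $\delta<1$. The negative result uses OP's nondegeneracy condition (their Assumption 3) and does not need Assumption 1.

**Assumption 2.** There are $\eta,\mu>0$ such that, at every history $s^t$:

**(a)** some state $s_t^*$ and action $a$ satisfy $u_t(a,s_t^*)-\overline w\ge\eta$;

**(b)** the default action is optimal under some distribution $p_t^0$, and $\mu\le p_t^0[s_t']\le1-\mu$ for some state $s_t'$.

**Proposition 3.** *If Assumption 2 holds and $\overline w>0$, there are $\varepsilon>0$ and $\overline\delta<1$ such that no irreversibly $\varepsilon$ first best menu exists for any $\delta\in(\overline\delta,1)$.*

An expert who cannot be rehired may have to be kept idle until it becomes clear whether he is useful. If he is not, someone must bear the cost of waiting. Safety says that the decision maker cannot. Nor can the expert, because any compensation on other paths would be a rent for a type who knows the path in advance.

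For the positive result, keep an account of the discounted surplus:

$$y_t=(1-\delta)\delta^{t-1}e_tx_t,\qquad V_t=y_1+\dots+y_t,\qquad V_0=0 .$$

The *stop-loss contract* $c_\phi$ is linear and sets $e_t=\phi_t$ until the expert is dismissed. He is dismissed permanently at the end of the first period in which

$$V_t\le-\varepsilon/2 .$$

**Proposition 4.** *Suppose that Assumption 1 holds, and let $K=M+\overline w$. If*

$$0<1-\delta\le\Big(\frac{\varepsilon}{2K}\Big)^3, \tag{5.1}$$

*the menu of all stop-loss contracts is $\varepsilon$ first best.*

If the expert reports truthfully and works only when his advice covers its cost, the account has nonnegative drift. Its squared increments sum to at most $K^2(1-\delta)$, so it is unlikely ever to reach $-\varepsilon/2$.

**Remark 1.** The payments are the same as OP's, and they satisfy limited liability ($w_t\ge0$) whenever $\theta K\le\overline w$. The menus in Propositions 2 and 4 allow free exit, since a schedule multiplied by an exit rule is again a schedule. In Proposition 1 one can add all irreversible schedules without changing the proof.

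## 6. Appendix

The three existence results share OP's observation that linear payments align incentives.

**Lemma 1.** *Under Assumption 1, a menu of $\varepsilon$-safe linear contracts is $\varepsilon$ first best if, for every $p$,*

$$\sup E^pV\ge U^*(p)-\varepsilon/2,$$

*where the supremum is over contracts in the menu and forecasts. The same holds for irreversible menus, with $U^{*,ir}$ in place of $U^*$.*

*Proof.* Under a linear contract, $R=\theta V$ and $U=(1-\theta)V$. Since $V\le M$, we have $U\ge V-\varepsilon/4$. With $\lambda=\theta\varepsilon/4$, a $\lambda$ incentive compatible choice maximizes $E^pV$ up to $\varepsilon/4$. The three losses $\varepsilon/2$, $\varepsilon/4$ and $\varepsilon/4$ sum to $\varepsilon$. ∎

### 6.1. Proof of Propositions 1 and 2

Under $c_{n,\phi}$, either the expert is dismissed and $V=0$, or the sums $\sum_{k\le t}e_kx_k$ are positive for all $t\ge n$ and $V\ge0$. So every contract is 0-safe.

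Take any plan $(e,f)$, with surplus $V$. Let $V^{(n)}\ge0$ be the surplus when the expert chooses $c_{n,e}$ and reports $f$. Along any sequence of states with $V>0$, the plan's sums $\sum_{k\le t}e_kx_k$ are eventually positive. For all large $n$ he is then never dismissed, and $V^{(n)}=V$. Hence $\liminf_nV^{(n)}\ge V$ along every sequence, and Fatou's lemma gives

$$\liminf_n E^pV^{(n)}\ge E^pV .$$

By (3.1) and Lemma 1, this proves Proposition 2.

If the plan is irreversible, then $e\equiv1$ along every sequence with $V>0$. The same argument therefore works with $c_n^{ir}$ in place of $c_{n,e}$, which proves Proposition 1. ∎

**Remark 2.** OP use only the schedule that employs the expert when $\max_aE^{p_t}u_t(a,s_t)\ge\overline w$. The proof covers this smaller menu too. By the martingale strong law, averages of uniformly bounded martingale differences tend to 0 almost surely, so every plan has $V=\langle E^p[e_tx_t\mid s^t]\rangle$ almost surely. OP's schedule, with truthful forecasts, maximizes each term. It thus suffices to apply the argument to that plan.

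### 6.2. Proof of Proposition 3

Let $\alpha=\mu/2$ and $\beta=\mu\eta/(\mu\eta+2\overline w)$. Take $0<\varepsilon<\alpha\beta\overline w/8$ and $\overline\delta=1-\beta/2$. For $\delta\in(\overline\delta,1)$, the sequence $1-\delta^T$ rises from 0 to 1 in steps smaller than $\beta/2$. So we can choose $T$ with $\beta/2\le1-\delta^T\le\beta$. The cost of waiting $T$ periods, $\kappa=(1-\delta^T)\overline w$, then satisfies

$$\delta^T\mu\eta\ge2\kappa,\qquad \alpha\kappa>4\varepsilon. \tag{6.1}$$

Suppose that some menu is irreversibly $\varepsilon$ first best.

*Rents are small on every path.* For each type, safety bounds the expected rent by $U^{*,ir}+\varepsilon$, so $\lambda$ incentive compatible choices exist. For all small $\lambda$ they satisfy $ER=EV-EU\le\varepsilon$, by (3.1). Letting $\lambda\to0$ shows that no choice gives any type an expected rent above $\varepsilon$. Apply this to the types that put probability 1 on a single sequence of states. It follows that $R\le\varepsilon$ for all states, forecasts and contracts in the menu.

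*Two types.* Let $p$ and $q$ agree with $p^0$ before period $T$. Let $q_T$ be the point mass at $s_T'$, and define $p_T$ by

$$p_T^0=\alpha q_T+(1-\alpha)p_T. \tag{6.2}$$

Then $p_T$ gives probability at least $\alpha$ to $s_T'$ and at least $\mu$ to its complement. After period $T$, both types follow $p^0$ if $s_T=s_T'$, and otherwise put probability 1 on $s_t^*$ in every period. In particular, $E^pY\ge\alpha E^qY$ for every $Y\ge0$.

Fix a $\lambda$ incentive compatible choice of type $p$, with $\lambda\le\varepsilon$ small. All random variables below refer to this choice. The default contract is available, so $E^pR\ge-\varepsilon$, and hence $E^pV\ge U^{*,ir}(p)-2\varepsilon$. Safety gives $-V\le\varepsilon-R$, and the right side is nonnegative. Therefore

$$-\alpha E^qV\le E^p(\varepsilon-R)\le2\varepsilon. \tag{6.3}$$

*Waiting costs more than this.* Let $X=(1-\delta)\sum_{t\le T}\delta^{t-1}e_tu_t$, and let $Z=\sum_{t>T}y_t$. Let $\pi$ be the probability that $e_T=0$, which is the same under $p$ and $q$. By irreversibility, $Z=0$ when $e_T=0$, and

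$$V\le X-\kappa e_T+Z. \tag{6.4}$$

Consider another irreversible plan, which employs a truthful expert through period $T$. Afterwards it copies the chosen plan wherever that plan has $e_T=1$. Elsewhere it keeps the truthful expert forever if $s_T\ne s_T'$, and dismisses him if $s_T=s_T'$. Truthful forecasts yield nonnegative expected utility, so

$$U^{*,ir}(p)\ge-\kappa+E^pZ+\pi\delta^T\mu\eta .$$

Together with $E^pV\ge U^{*,ir}(p)-2\varepsilon$, (6.1) and (6.4), this gives $E^pX\ge\kappa\pi-2\varepsilon$.

Under $p_t^0$, no action has positive expected utility. Hence $E^qZ\le0$ and, by (6.2), $\alpha E^qX+(1-\alpha)E^pX\le0$. Using (6.4) again, and then $\alpha\le1-\alpha$ and (6.1),

$$\alpha E^qV\le(1-\alpha)(2\varepsilon-\kappa\pi)-\alpha\kappa(1-\pi)\le2\varepsilon-\alpha\kappa<-2\varepsilon .$$

This contradicts (6.3). ∎

### 6.3. Proof of Proposition 4

*Safety.* By (5.1), $|y_t|\le(1-\delta)K\le(1-\delta)^{1/3}K\le\varepsilon/2$. The account is frozen once it is at or below $-\varepsilon/2$. So $V\ge-\varepsilon$, and $U=(1-\theta)V\ge-\varepsilon$.

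*Surplus.* Fix $p$, and let $g_t=\max_aE^{p_t}u_t(a,s_t)-\overline w\le M$. Every plan has $E^p[e_tx_t\mid s^t]\le g_t^+$, so $U^*(p)\le E^p\langle g_t^+\rangle$ by (3.1).

Let the expert report truthfully and choose $\phi_t=1$ exactly when $g_t\ge0$. Then $E^p[e_tx_t\mid s^t]$ equals $g_t^+$ until he is dismissed, and 0 afterwards. Hence

$$U^*(p)-E^pV\le M\operatorname{Prob}(\text{dismissal}). \tag{6.5}$$

Since $V_t^-\le|V_{t-1}^--y_t|$,

$$(V_t^-)^2\le(V_{t-1}^-)^2-2V_{t-1}^-y_t+y_t^2 .$$

The product $V_{t-1}^-y_t$ has nonnegative expectation, because $V_{t-1}^-$ is determined by $s^t$ and $E^p[y_t\mid s^t]\ge0$. Taking expectations and summing over $t$ gives, by bounded convergence,

$$E^p\big[(V^-)^2\big]\le\sum_{t\ge1}E^p\big[y_t^2\big]\le K^2\frac{(1-\delta)^2}{1-\delta^2}\le K^2(1-\delta).$$

Dismissal implies $V^-\ge\varepsilon/2$. By Markov's inequality and (5.1),

$$\operatorname{Prob}(\text{dismissal})\le\frac{4K^2(1-\delta)}{\varepsilon^2}\le\frac{\varepsilon}{2K}.$$

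The loss in (6.5) is therefore at most $\varepsilon/2$, and Lemma 1 applies. ∎
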